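\documentclass[final,3p,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Lpop}{\mathcal{L}}
\newcommand{\Lemp}{\widehat{\mathcal{L}}}
\newcommand{\Lip}{\operatorname{Lip}}

\journal{Pre-print}

\begin{document}

\begin{frontmatter}

\title{Generalization of Personalized Federated Ensembles\\ from a Single Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Personalized federated learning lets clients share most of a neural network while keeping its last layers private. Emrani, Najafi and Motahari bound the generalization gap of boosted ensembles of such networks using covering numbers of networks, of compositions and of ensembles. We give a shorter proof. Their gap is a training loss minus the optimal population risk. For an empirical risk minimizer, one application of Hoeffding's inequality at the population optimum therefore proves their bound with its complexity term deleted. For other training procedures the optimization error must be added: we show that without it the statement is false for their algorithm. We also prove the uniform convergence estimate behind their argument, which applies to every training procedure, by one induction and one rounding step. The depth $L$ enters this second estimate through a factor $\sqrt L$, which we show to be unavoidable.
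\end{abstract}

\begin{keyword}
Personalized Federated Learning, Generalization Bounds, Concentration Inequalities
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In federated learning, several clients train a model together while each keeps its own data \cite{mcmahan}. When their distributions differ, a common remedy is to split the network into a shared body and private heads \cite{collins}. The statistical appeal of this split is that the body is paid for by the samples of all clients, so that each client pays alone only for its head.

Emrani, Najafi and Motahari \cite{enm} extend the split to ensembles of $T$ networks with progressively deeper heads, trained by a boosting procedure called PPFE. Their main result (Theorem~1, stated formally as Theorem~7) concerns the gap $\Gen$ between the training loss of the learned ensembles and the best population risk in the model. For $K$ clients whose sample sizes have harmonic mean $\bar n$, it asserts that with probability at least $1-\zeta$,
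\begin{equation}
\label{eq:target}
\Gen\le B\sqrt{\frac{\log(2/\zeta)}{2K\bar n}}
+B\sqrt{\frac{\log(K\bar n)}{\bar n}}\;
\widetilde{\mathcal O}\Biggl[T+\sum_{t=1}^T\Bigl(\frac{D'_t}{K}+D_t\Bigr)\Biggr]^{1/2}.
\end{equation}
Here $B$ bounds the loss, and $D'_t$ and $D_t$ count the shared and private parameters of the $t$-th network. The notation $\widetilde{\mathcal O}$ hides logarithmic dependence on $T$, the depth, the weight bounds and the Lipschitz constants. The proof in \cite{enm} first bounds $\Gen$ by the largest deviation between empirical and population risk. It then controls that deviation with three covering lemmas, a concentration lemma, and a lemma optimizing the covering radius.

\subsection{Our Contribution}

We observe that $\Gen$ can be bounded without looking at the largest deviation. Let $\eta$ be the amount by which the training loss of the output exceeds the smallest training loss in the model. We prove that with probability at least $1-\zeta$,
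\begin{equation}
\label{eq:intro}
\Gen\le\eta+B\sqrt{\frac{\log(1/\zeta)}{2K\bar n}}.
\end{equation}
The proof is one inequality followed by Hoeffding's bound at one fixed parameter. It needs no cover, union bound or Lipschitz estimate.

The term $\eta$ calls for a comment. Section~5 of \cite{enm} describes the first term of $\Gen$ as a minimum training loss, and the opening step of the proof there is valid for a minimizer. Under that reading $\eta=0$, and \eqref{eq:intro} is stronger than \eqref{eq:target}. However, PPFE trains stage by stage and sets its ensemble coefficients by a formula, so it need not return a minimizer. For its literal output \eqref{eq:target} is false (Proposition~\ref{prop:opt}). That version cannot be proved, and \eqref{eq:intro} is its correction.

So that nothing established by the longer argument is lost, we also give a short proof of the two-sided uniform bound. It holds for the output of any procedure, including PPFE, and it displays the same division between shared and private parameters as \eqref{eq:target}.

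Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} describes the two arguments, Section~\ref{sec:theory} states what they give, and Section~\ref{sec:conclusion} concludes. Complete statements and proofs are in \ref{app}.

\section{Related Works}
\label{sec:related}

\subsection{Shared Representations and Optimal Values}

Baxter \cite{baxter} showed, for neural feature maps, that the number of samples needed per task splits into a private cost and a shared cost divided by the number of tasks. Collins et al.\ \cite{collins} analyzed a federated algorithm for linear representations. The only proof of \eqref{eq:target} itself that we know is the one in \cite{enm}.

The comparison behind \eqref{eq:intro} is classical in stochastic programming. Mak, Morton and Wood \cite{mmw} use the fact that the optimal value of a sampled problem is, in expectation, at most the true optimal value. Guigues, Juditsky and Nemirovski \cite[Proposition~1]{gjn} give a dimension-free high-probability version for convex problems with i.i.d.\ data. Their one-sided bound is the closest antecedent of \eqref{eq:intro}. Our contribution is to recognize that \eqref{eq:target} is a statement of this kind.

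\subsection{Parameter Counting for Neural Networks}

Discretizing a Lipschitz parametrization is a standard route to uniform bounds \cite{bbm,long,ou}, and we use it for our second estimate. For networks, its main labor is the Lipschitz constant. Long and Sedghi \cite{long} replace one layer at a time, bound the parts before and after that layer separately, and telescope. Petersen and Zech \cite[Section~13.1]{pz} replace one weight at a time. The proof in \cite{enm} solves two coupled recursions and then treats compositions and ensembles separately.

We replace these calculations by a single geometric recursion, using the well-known submultiplicativity of the bounded Lipschitz norm \cite[Section~11.2]{dudley}. Our example on the role of depth adapts the bit extraction of \cite{bmm,bhlm}, implemented with iterated tent maps as in \cite{telgarsky}. Ou and B\"olcskei \cite{ou} prove the corresponding sharp lower bounds for covering numbers.

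\section{Preliminaries}
\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$. Client $k\in[K]$ holds $n_k$ samples $(x_{ki},y_{ki})$ from a distribution $P_k$, and all samples are independent. Put
\[
\bar n=\frac{K}{\sum_k 1/n_k},\qquad N=K\bar n.
\]
Client $k$ predicts with
\[
h_k(x;\theta)=\sum_{t=1}^T\beta_k^{(t)}\,g_{\phi_k^{(t)}}\bigl(f_{\psi^{(t)}}(x)\bigr).
\]
Each $g\circ f$ is a scalar-valued network of $L$ layers of the form $z\mapsto\sigma(Wz+b)$, with arbitrary widths. The body $\psi^{(t)}$ has $D'_t$ entries and each head $\phi_k^{(t)}$ has $D_t$ entries. The position of the split plays no role below. The vector $\theta$ lists all bodies, heads and coefficients, counting shared entries once. Its dimension is $D=KC$, where
\[
C=T+\sum_{t=1}^T\Bigl(\frac{D'_t}{K}+D_t\Bigr)
\]
is the bracket in \eqref{eq:target}. In particular, $D/N=C/\bar n$.

We make the boundedness and Lipschitz assumptions of \cite{enm}, and collect their constants into one number $M\ge1$:
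\begin{itemize}
\item inputs satisfy $\|x\|_\infty\le M$, and $\theta$ ranges over a fixed nonempty compact subset $\Theta$ of the cube $Q=[-M,M]^D$;
\item the activation $\sigma$ is $M$-Lipschitz, with $|\sigma(0)|\le M$;
\item the loss $\ell(y,u)$ takes values in $[0,B]$, where $B>0$, and is $BM$-Lipschitz in $u$.
\end{itemize}
The empirical risk, the population risk and their difference are
\[
\Lemp(\theta)=\sum_{k=1}^K\sum_{i=1}^{n_k}\frac{\ell\bigl(y_{ki},h_k(x_{ki};\theta)\bigr)}{Kn_k},
\qquad
\Lpop(\theta)=\mathbb E\,\Lemp(\theta),
\qquad
\Delta=\Lemp-\Lpop.
\]
Both risks are continuous on $Q$, the second by bounded convergence, so both attain their minima on $\Theta$. For the output $\widehat\theta\in\Theta$ of any training procedure, the gap of \cite{enm} and the optimization error are
\[
\Gen=\Lemp(\widehat\theta)-\min_\Theta\Lpop,
\qquad
\eta=\Lemp(\widehat\theta)-\min_\Theta\Lemp.
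\]

\section{Proposed Method}
\label{sec:method}

\subsection{One Comparator}

Let $\theta^*$ minimize $\Lpop$ on $\Theta$. Then
\begin{equation}
\label{eq:key}
\Gen-\eta=\min_\Theta\Lemp-\Lpop(\theta^*)\le\Lemp(\theta^*)-\Lpop(\theta^*)=\Delta(\theta^*).
\end{equation}
Since $\theta^*$ does not depend on the samples, the right side is a centered sum of independent bounded variables. The size of the model is irrelevant because overfitting lowers the training loss, and therefore lowers $\Gen$.

\subsection{One Norm}

To control $\Delta$ everywhere, we regard each neuron as a function of $\theta$ and measure it by its supremum plus its Lipschitz constant. Each layer multiplies this quantity by at most a fixed factor. The ensemble sum is one more layer, and it does not matter which clients use a given parameter. Rounding $\theta$ to a grid then finishes the proof.

\section{Theoretical Guarantees}
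\label{sec:theory}

\subsection{Non-Asymptotic Generalization Bound}

\begin{theorem}[Main result (summary), see Theorem~\ref{thm:main} and Corollary~\ref{cor}]
For any training procedure and any $\zeta\in(0,1)$, inequality \eqref{eq:intro} holds with probability at least $1-\zeta$. Also with probability at least $1-\zeta$,
\begin{equation}
\label{eq:uniform}
\sup_{\theta\in\Theta}|\Lemp(\theta)-\Lpop(\theta)|
\le B\sqrt{\frac{\log(2/\zeta)}{2K\bar n}}
+B\sqrt{\frac{(L+3)\,C\log(3M^3K\bar n)}{\bar n}}.
\end{equation}
\end{theorem}

\begin{remark}[Recovering the original bound]
By \eqref{eq:intro}, inequality \eqref{eq:target} holds whenever $\eta$ is at most its complexity term. In particular it holds for every empirical risk minimizer, at every depth and sample size, with no hidden factor.
\end{remark}

\begin{remark}[Recovering the uniform estimate]
For $K\ge2$ we have $N\ge2$, so $\log(3M^3N)\le\log_2(6M^3)\log N$. Thus at fixed depth \eqref{eq:uniform} has the right side of \eqref{eq:target}. The covering estimate in \cite{enm} also contains a term of order $L$, which is discarded there as $N\to\infty$. Corollary~\ref{cor}(b) recovers the resulting bound, with an explicit threshold on $N$.
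\end{remark}

\subsection{Analysis of Optimization Error and Depth}

The term $\eta$ in \eqref{eq:intro} and the factor $L+3$ in \eqref{eq:uniform} are both needed. The next two propositions show this, and neither is used in the proof of the main result.

\begin{proposition}[The optimization error cannot be dropped]
\label{prop:opt}
There is a fixed instance with $K=2$, $T=1$ and $L=2$ in which PPFE, with its network trained exactly, has $\Gen=\eta>0.7$ for all sample sizes.
\end{proposition}

On this instance the right side of \eqref{eq:target} tends to zero as $\bar n\to\infty$. More generally, $\Gen-\eta=\min_\Theta\Lemp-\min_\Theta\Lpop$ is at most $\sup_\Theta|\Delta|$ in absolute value. Any upper bound on $\Gen$ is therefore also a bound on $\eta$, up to the error in \eqref{eq:uniform}.

\begin{proposition}[The uniform bound needs the depth]
\label{prop:depth}
For every positive multiple $r$ of $4$, there is a ReLU instance with $K=2$, $T=1$, $B=1$, $M=6$, $L=r+1$, $D\le 8r+4$ and $N=r^2/4$ in which $\sup_\Theta|\Delta|\ge1/6$ for every sample.
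\end{proposition}

Here $C/\bar n=D/N\le36/r$. Hence the factor $L+3$ in \eqref{eq:uniform} cannot be replaced by any power of $\log L$.

\section{Conclusion}
\label{sec:conclusion}

The gap studied in \cite{enm} equals an optimization error plus a difference of two optimal values, and concentration at one point bounds that difference from above. Parameter counts matter for a different question, namely how far the test loss can be from the training loss. One induction and one rounding step answer that question. We give no upper bound on the optimization error of PPFE, and Proposition~\ref{prop:opt} shows that a useful one would require further assumptions or a different rule for the coefficients.

\appendix

\section{Theoretical Analysis: Complete Statements and Proofs}
\label{app}

\subsection{Preliminaries}

The only result we quote is Hoeffding's inequality \cite[Theorem~2]{hoeffding}. If $S$ is a sum of independent variables $Z_j\in[0,c_j]$ and $u>0$, then each of the events $S-\mathbb ES\ge u$ and $S-\mathbb ES\le-u$ has probability at most $\exp(-2u^2/\sum_jc_j^2)$.

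For fixed $\theta$, the summands of $\Lemp(\theta)$ lie in $[0,B/(Kn_k)]$, and $\sum_kn_kB^2/(Kn_k)^2=B^2/N$. Hence, for either choice of sign,
\begin{equation}
\label{eq:hoeffding}
\mathbb P\bigl(\pm\Delta(\theta)\ge u\bigr)\le e^{-2Nu^2/B^2}.
\end{equation}

\subsection{A Tool for Deep Neural Networks}

The following lemma is needed only for the uniform bound. Put $A=3M^3D$, and equip $Q$ with the $\ell_\infty$ distance.

\begin{lemma}[Dependence on the parameters]
\label{lem:lip}
For every client $k$ and input $x$, the map $\theta\mapsto h_k(x;\theta)$ is $MA^{L+1}$-Lipschitz on $Q$.
\end{lemma}

\begin{proof}
For $v:Q\to\mathbb R$ let $\|v\|=\sup|v|+\Lip(v)$. This is a norm on Lipschitz functions, and
\[
\|\theta_j\|\le2M,\qquad \|vw\|\le\|v\|\,\|w\|,\qquad \|\sigma(v)\|\le M(1+\|v\|).
\]
The second inequality follows from $\Lip(vw)\le\Lip(v)\sup|w|+\Lip(w)\sup|v|$, and the third from the assumptions on $\sigma$.

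Each neuron has the form $\sigma(s)$, and the ensemble output has the form $s$, where $s=\sum_j\theta_jz_j$ has at most $D$ terms. Each $z_j$ is the constant $1$ or a value from the preceding layer. If all $\|z_j\|\le a$ with $a\ge1$, then
\[
\|s\|\le2MDa\le Aa,\qquad \|\sigma(s)\|\le M(1+2MDa)\le Aa.
\]
The input coordinates are constants of norm at most $M$. After $L$ layers and the ensemble sum, the norm is at most $MA^{L+1}$.
\end{proof}

\subsection{Main Results: Theorem and Corollary}

\begin{theorem}[Generalization bounds]
\label{thm:main}
In the setting of Section~\ref{sec:prelim}, let $\zeta\in(0,1)$ and $m=\lceil A^{L+2}\sqrt N\,\rceil$. Each of the following holds with probability at least $1-\zeta$:
\begin{align*}
\text{\rm(i)}\quad&\Gen\le\eta+B\sqrt{\frac{\log(1/\zeta)}{2N}}\quad\text{for every choice of }\widehat\theta\in\Theta;\\
\text{\rm(ii)}\quad&\sup_Q|\Delta|\le B\sqrt{\frac{\log(2/\zeta)}{2N}}+B\sqrt{\frac{D\log m}{2N}}+\frac{B}{\sqrt N}.
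\end{align*}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:key}, $\Gen-\eta\le\Delta(\theta^*)$ with $\theta^*$ nonrandom. Apply \eqref{eq:hoeffding} at $\theta^*$ with $u=B\sqrt{\log(1/\zeta)/(2N)}$.

(ii) Cut $Q$ into $m^D$ equal subcubes. By \eqref{eq:hoeffding} and a union bound, with probability at least $1-\zeta$, all their centers satisfy
\[
|\Delta|\le B\sqrt{\frac{\log(2/\zeta)+D\log m}{2N}}.
\]
Both risks are averages of losses, so Lemma~\ref{lem:lip} shows that $\Delta$ is $2BM^2A^{L+1}$-Lipschitz. Every point of $Q$ is within $M/m$ of a center, and moving to that center changes $\Delta$ by at most
\[
2BM^3A^{L+1}/m\le BA^{L+2}/m\le B/\sqrt N.
\]
Finally, use $\sqrt{a+b}\le\sqrt a+\sqrt b$.
\end{proof}

\begin{corollary}[Explicit forms]
\label{cor}
On the event in Theorem~\ref{thm:main}(ii):
\begin{itemize}
\item[\rm(a)] inequality \eqref{eq:uniform} holds;
\item[\rm(b)] if $N\ge4A^{2L+4}$, then
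\[
\sup_Q|\Delta|\le B\sqrt{\frac{\log(2/\zeta)}{2N}}+B\sqrt{\frac{C\log N}{2\bar n}}+\frac B{\sqrt N}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
We have $m\le2A^{L+2}\sqrt N$. Under the hypothesis of (b) this is at most $N$, which proves (b).

For (a), put $H=D(L+3)\log(3M^3N)$, so that the last term of \eqref{eq:uniform} is $B\sqrt{H/N}$. If $D\ge N$, this term is at least $B$, while $|\Delta|\le B$ always. If $D<N$, then $m\le(3M^3N)^{L+3}$, so $D\log m\le H$. Since $D\ge3$ and $L\ge1$, we have $H\ge12$, and hence $\sqrt{H/2}+1\le\sqrt H$.
\end{proof}

\subsection{The Two Examples}

Both examples use $K=2$, $T=1$, $\Theta=Q$ and $\ell(y,u)=\min\{1,|y-u|\}$, so that $B=1$.

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Take $L=2$, all widths $1$, $M=2$ and $\sigma(u)=\min\{1,\max\{0,u\}\}$. Let both $P_k$ be the point mass at $(x,y)=(0,5/4)$. Then $\Lemp=\Lpop$, so $\Gen=\eta$.

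For $T=1$, Algorithm~1 of \cite{enm} trains one global network $f$ and returns $\beta_kf$ to client $k$. The coefficient is $\beta_k=\frac12\log\frac{1-\varepsilon_k}{\varepsilon_k}$, where $\varepsilon_k$ is the client's mean training loss for $f$ divided by $\max\ell=1$.

Every network has values in $[0,1]$, and the value $1$ is attained by taking the last bias to be $1$ and all other weights to be $0$. Exact training therefore gives $f(0)=1$, $\varepsilon_k=1/4$ and $\beta_k=\frac12\log3$. The resulting training loss is $\frac54-\frac12\log3>0.7$. The same network with the admissible coefficients $\beta_k=5/4$ has population risk $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Let $\sigma$ be the ReLU and $\tau(u)=3\sigma(u)-6\sigma(u-\frac12)$. The map $\tau$ sends each of $I_0=[0,\frac13]$ and $I_1=[\frac23,1]$ onto $[0,1]$, and $\tau(u)=3u$ on $I_0$. Given bits $b_1,\dots,b_r$, taking successive preimages produces $w\in[0,1]$ whose iterates satisfy $\tau^j(w)\in I_{b_j}$ for all $j\in[r]$.

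For $\mathbf w\in[0,1]^r$, the function $F(x)=\sigma(\tau^r(\langle\mathbf w,x\rangle))$ is a network with $r$ layers of width $2$ followed by one output neuron. It has $8r-1$ parameters, each at most $6$ in absolute value. A second copy of the last layer and the two coefficients $\beta_k=1$ bring the total to $8r+4$.

Consider the $r^2$ inputs $x_{ij}=3^{j-r}e_i$ with $i,j\in[r]$, where $e_i$ is the $i$-th basis vector. Since $\tau$ triples points of $I_0$, we have $\tau^r(\langle\mathbf w,x_{ij}\rangle)=\tau^j(w_i)$. By the choice of $\mathbf w$, we can therefore place each $F(x_{ij})$ in $I_0$ or $I_1$ at will.

Let both $P_k$ be uniform on these inputs with label $0$, and let $n_1=n_2=r^2/8$. Any sample contains at most a quarter of the inputs. Choose $\mathbf w$ so that $F\in I_0$ on the sampled inputs and $F\in I_1$ on the others. Then $\Lemp\le\frac13$, while $\Lpop\ge\frac34\cdot\frac23=\frac12$.
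\end{proof}

\end{document}
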